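# On Fritzsch's Theorem that Two-Step Adaptation Can Be Faster

Claude

*Autonomous unpublished manuscript*

A theorem of Fritzsch asserts that, in some cases, his two-level two-step algorithm has a smaller mean square deviation than the one-step algorithm with optimal scalar step width. The theorem is proved here by one induction on a plane problem, for every admissible choice of the parameters and with a geometrically growing gain. The problem is free of noise, as one of Fritzsch's assumptions, taken literally, demands. With that assumption amended, a noisy example is also given for one choice of the parameters.

## 1. INTRODUCTION

Let $w^*$ be the minimum point of a functional $J(w)=E_x\{Q(x,w)\}$, to be found from observations $x[1],x[2],\dots$ The one-step algorithm moves against a quasigradient $s[n]=s(x[n],w[n-1])$:

$$w[n]=w[n-1]-\gamma[n]\,s[n]. \tag{1.1}$$

Following Albert and Gardner [2], the step width $\gamma[n]$ is called *optimal* if it minimizes

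$$E_n|w[n]-w^*|^2 , \tag{1.2}$$

where $E_n$ is the expectation given $x[1],\dots,x[n-1]$. Step widths are real numbers determined by these past observations.

Fritzsch [1] added to (1.1) a multiple of the previous displacement, with a factor controlled by the sign of the last change in $Q$. His main result [1, Theorem 4] says that, under the assumptions listed in Section 2, there are cases in which this improves on (1.1) with optimal step width. His argument passes through a convergence theorem of Polyak and Tsypkin [3], a lemma on the displacements and two auxiliary theorems. It ends with an expansion of (1.2) in which a second-order term is dropped and the directions of $w-w^*$ and $\nabla J$ are identified. I know of no other proof.

Much is known when the factor is chosen in other ways. Acceleration on quadratic functionals is classical, see Polyak [4] and Golub and Varga [5]; the relation between $k$ and $\varrho$ in Section 4 is Polyak's tuning. Camerini, Fratta and Maffioli [6] used the previous direction to improve relaxation methods. Step widths minimizing the distance to $w^*$ in two-step methods were studied by Wang, Johansson and Zhang [7] and by Goujaud, Taylor and Dieuleveut [8]. The latter work is the closest to the present one, and it contains the factor $1+r$ of eq. (4.2). The zigzag of gradient methods between two lines goes back at least to Akaike [9], and He et al. [10] use it as a worst case for Polyak step widths.

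The purpose of this paper is to obtain Fritzsch's theorem directly from the zigzag. With optimal step widths, both algorithms stay on the same two lines and the sign in his rule never changes. The comparison then reduces to one scalar recursion, with no term neglected. None of the results just quoted is needed in the proofs, and the auxiliary theorems of [1] are bypassed, not reproved.

## 2. THE TWO-LEVEL TWO-STEP ALGORITHM AND THE ASSUMPTIONS

The algorithm of [1] is

$$w[n]=w[n-1]+r[n]\,(w[n-1]-w[n-2])-\gamma[n]\,s[n], \tag{2.1}$$

$$r[n]=(1-\alpha_1)\,r[n-1]+\alpha_2\operatorname{sign}\Delta Q[n]+\alpha_3 , \tag{2.2}$$

where $\Delta Q[n]=Q(x[n-1],w[n-2])-Q(x[n],w[n-1])$ and

$$0<\alpha_1<1,\qquad \alpha_2,\alpha_3>0,\qquad \varrho=\frac{\alpha_2+\alpha_3}{\alpha_1}<1 . \tag{2.3}$$

At the first step there is no previous displacement, so we put $r[1]=0$ and apply (2.2) for $n\ge2$. From now on $\hat w[n]$ denotes the iterates of (1.1), started at $\hat w[0]=w[0]$.

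Put $\Delta s[n]=s[n]-E_ns[n]$. The assumptions are as follows, with $J$ and $\nabla J$ evaluated at $w[n-1]$ in (A2) to (A4).

| | Assumption | Number in [1] |
|---|---|---|
| (A1) | $J\ge J^*>-\infty$, and $J$ is Lipschitz on a bounded region $H$ | (3.1), (3.2) |
| (A2) | $E_n\lvert s[n]\rvert^2\le\lambda[n]+K_1J+K_2\nabla J^{\mathrm T}E_ns[n]$ | (3.3) |
| (A3) | $\nabla J^{\mathrm T}E_ns[n]\ge0$, and it is at least $\delta(\varepsilon)>0$ if $J>J^*+\varepsilon$, $\varepsilon>0$ | (1.3), (3.4) |
| (A4) | $\nabla J^{\mathrm T}(w[n-1]-w^*)\ge0$ | (4.1) |
| (A5) | $\gamma[n]\to0$, $\sum\gamma[n]=\infty$, $\sum\gamma[n]^2\lambda[n]<\infty$, $\sum\gamma[n]^2<\infty$ | (3.5) |
| (A6) | $E_n\{(w[n-1]-w^*-\gamma[n]s[n])^{\mathrm T}\Delta s[n]\}=0$ | (4.4) |
| (A7) | $E_n\{r[n](w[n-1]-w[n-2])^{\mathrm T}\Delta s[n]\}=0$ | (4.5) |

The left-hand side of (A6) equals $-\gamma[n]E_n|\Delta s[n]|^2$. As stated, therefore, (A6) excludes noise in $s[n]$ whenever $\gamma[n]\ne0$. We keep it in this form until Section 5.

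The theorem is necessarily an existence statement: for $J=w^2/2$ and $s=w$ on the line, the first optimal step already reaches $w^*$. To prove it we exhibit a problem on which

1) both algorithms, each with its own optimal step widths, satisfy (A1) to (A7);

2) the two-step algorithm is strictly closer to $w^*$ at every step after the first.

## 3. QUASIGRADIENT PROPERTY AND STEP WIDTHS

Let $A$ be a symmetric positive definite matrix. Let the $x[n]$ be independent and identically distributed in $\{1,-1\}$, with mean $m>0$. We consider the problems

$$Q(x,w)=J(w)=\tfrac12w^{\mathrm T}Aw,\qquad s(x,w)=x\,l(w)\,Aw, \tag{3.1}$$

where $l(w)=1+\max(0,-\log|w|)$ and $s(x,0)=0$. Thus $w^*=0$ and $J^*=0$. An optimal step width compensates for the factor $l$, which therefore does not affect the iterates. Its only role is to secure (A5).

**Lemma.** Problem (3.1) satisfies (A1) to (A4), with any bounded $H$ and constant $\lambda[n]$. It satisfies (A5) along any trajectory on which $\gamma[n]\,l(w[n-1])$ stays between two positive constants and $c^n\le|w[n]|\le C^n$ for large $n$, where $0<c\le C<1$.

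Proof. (A1) and (A4) are clear. Let $\mu$ be the least eigenvalue of $A$. Since $l\ge1$ and $l(w)|w|\le\max(1,|w|)$, we have

$$|s|^2\le\|A\|^2(1+2J/\mu),\qquad \nabla J^{\mathrm T}E_ns\ge m|Aw|^2\ge2m\mu J .$$

These give (A2) and (A3). On a trajectory as described, $l(w[n-1])$ has exact order $n$. Hence $\gamma[n]$ has exact order $1/n$, which gives (A5), q.e.d.

## 4. COMPARISON OF THE TWO OPTIMAL ALGORITHMS

Fix any parameters satisfying (2.3) and put $k=2\sqrt\varrho/(1+\varrho)$, so that $\sqrt\varrho<k<1$. In (3.1) take $x[n]\equiv1$ and $A=\operatorname{diag}(1-k,\,1+k)$. The unit vectors

$$e_n=\left(\sqrt{\tfrac{1+k}{2}},\ (-1)^n\sqrt{\tfrac{1-k}{2}}\right)^{\mathrm T}$$

satisfy

$$e_{n-2}=e_n,\qquad Ae_{n-1}=e_{n-1}-ke_n\perp e_n,\qquad J(ae_n)=\tfrac12(1-k^2)a^2 . \tag{4.1}$$

We start at $w[0]=e_0$. We first find the optimal step widths, then the speeds, and finally check the assumptions.

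*Step widths.* Suppose that $w[j]=a_je_j$ with $a_j>0$ for $j<n$, where $a_0=1$. Choose

$$\gamma[n]=\frac{1+r[n]}{l(w[n-1])}. \tag{4.2}$$

By (4.1), the terms in $e_{n-1}$ cancel in (2.1), leaving

$$w[n]=a_ne_n,\qquad a_n=(1+r[n])\,k\,a_{n-1}-r[n]\,a_{n-2}, \tag{4.3}$$

where the last term is absent for $n=1$. This point is orthogonal to $s[n]\neq0$, so (4.2) is the unique optimal step width. Taking $r\equiv0$ gives the optimal one-step algorithm:

$$\hat w[n]=k^ne_n . \tag{4.4}$$

*Speeds.* For the two-step algorithm put $q_n=a_n/a_{n-1}$. We show by induction that

$$\sqrt\varrho\le q_n\le k,\qquad 0\le r[n]\le\varrho , \tag{4.5}$$

which also keeps $a_n$ positive. For $n=1$ we have $q_1=k$ and $r[1]=0$.

Let $n\ge2$ and let (4.5) hold up to $n-1$. Then $0<a_{n-1}<a_{n-2}$, so $\Delta Q[n]>0$ by (4.1). Eqs. (2.2) and (4.3) become

$$r[n]=(1-\alpha_1)\,r[n-1]+\alpha_1\varrho\in[\alpha_1\varrho,\ \varrho],\qquad q_n=k-r[n]\left(\frac1{q_{n-1}}-k\right).$$

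Consequently

$$\sqrt\varrho=k-\varrho\left(\frac1{\sqrt\varrho}-k\right)\le q_n\le k-\alpha_1\varrho\left(\frac1k-k\right)=\kappa k, \tag{4.6}$$

where $\kappa=1-\alpha_1(1-\varrho)^2/4<1$. This completes the induction.

*Assumptions.* For both algorithms the $n$-th iterate has norm between $\varrho^{n/2}$ and $k^n$, and the numerator in (4.2) lies in $[1,2]$. The lemma gives (A1) to (A5), with $H$ a disc containing all iterates. Since $\Delta s[n]=0$, (A6) and (A7) hold too.

Multiplying the ratios $q_n$ and comparing with (4.4), we obtain Fritzsch's theorem in a quantitative form.

**Theorem 1.** For all parameters satisfying (2.3) there are a noise-free plane problem and a starting point with the following properties. The algorithms (1.1) and (2.1), (2.2), each with its optimal scalar step widths, satisfy (A1) to (A7) and converge to $w^*$. For every $n\ge1$,

$$0<|w[n]-w^*|^2\le\left(1-\tfrac14\alpha_1(1-\varrho)^2\right)^{2(n-1)}|\hat w[n]-w^*|^2 .$$

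The comparison in [1] concerns a single step from a common point. This is covered as well: from $w[n-1]$, $n\ge2$, the best one-step move multiplies the deviation by $k$, and the two-step move by at most $\kappa k$. We have minimized (1.2) exactly instead of using formulas (4.3) and (4.6) of [1]. The first of these presupposes that $E_ns[n]$ is parallel to $w[n-1]-w^*$, and the second contains a factor $\frac12$ which the exact minimizer lacks.

A small change in the example makes (4.4) optimal among all sequences of step widths, not just step by step. Take $Q=J=|w|^2/2$ and $s=l(w)B(w)$. Here $B(w)$ is $\sqrt{1-k^2}\,w$ rotated through $\arcsin k$, anticlockwise in the closed upper half-plane and clockwise in the open lower one. Then $B(e_n)=Ae_n$ and $\Delta Q[n]$ keeps its sign, so both trajectories are unchanged. The proof of the lemma still applies, because $|B(w)|\le|w|$ and $w^{\mathrm T}B(w)=(1-k^2)|w|^2$. But now $|w-\gamma s|\ge k|w|$ for all $w$ and all real $\gamma$.

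## 5. COMPARISON IN THE PRESENCE OF NOISE

The formulas of [1] retain the variance of $s[n]$. This suggests that (A6) was meant to read

$$E_n\{(w[n-1]-w^*-\gamma[n]E_ns[n])^{\mathrm T}\Delta s[n]\}=0, \tag{A6′}$$

which holds automatically. Theorem 1 proves Fritzsch's statement under either reading. The following complement shows that, under the second, the gain also occurs with noise.

**Theorem 2.** Consider (3.1) on the line, with $A=1$, $P(x[n]=1)=3/4$ and $w[0]=1$. Let $(\alpha_1,\alpha_2,\alpha_3)=(0.9,\,0.1,\,0.05)$. With their optimal step widths, both algorithms satisfy (A1) on every bounded region, and (A2) to (A5), (A6′) and (A7) almost surely. For $n\ge1$,

$$E\,w[n]^2\le\left(\tfrac{211}{225}\right)^{n-1}E\,\hat w[n]^2,\qquad E\,\hat w[n]^2=\left(\tfrac34\right)^n .$$

No step widths determined by past observations give (1.1) a mean square deviation below $(3/4)^n$.

Proof. Since $Q$ does not depend on $x$, the factor $r[n]$ is determined by the past, which gives (A7). Write (2.1) as $w[n]=u-t\,x[n]$, where $u=w[n-1]+r[n](w[n-1]-w[n-2])$. Then

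$$E_nw[n]^2=u^2-ut+t^2\ge\tfrac34u^2,$$

with equality exactly for $t=u/2$. Put $\eta_n=1-x[n]/2\in\{\frac12,\frac32\}$. For $r\equiv0$ we obtain $\hat w[n]=\eta_1\cdots\eta_n$ and both assertions about the mean square deviation of (1.1). For the two-step algorithm we obtain

$$q_n:=\frac{w[n]}{w[n-1]}=\eta_n\theta_n,\qquad \gamma[n]\,l(w[n-1])=\frac{\theta_n}2,$$

where $\theta_1=1$ and $\theta_n=1-r[n](1/q_{n-1}-1)$ for $n\ge2$.

Induction in (2.2) gives $|r[n]|\le\frac16$. Hence $r[n]\ge\frac2{15}$ if $\Delta Q[n]>0$, and $r[n]<0$ if $\Delta Q[n]<0$.

Suppose that $\frac23\le\theta_j\le1$ for $j<n$. Then $\frac13\le q_j\le\frac32$ for $j<n$. The number $1/q_{n-1}-1$ therefore has modulus at most $2$ and the same sign as $\Delta Q[n]$. It follows that $\frac23\le\theta_n\le1$, and so this holds for all $n$.

If $x[n-1]=1$, then moreover $q_{n-1}\le\frac12$, whence $\theta_n\le\frac{13}{15}$. Put $\zeta_j=\frac{13}{30}$ if $x[j]=1$, and $\zeta_j=\frac32$ otherwise. Then $\eta_j\theta_{j+1}\le\zeta_j$, so

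$$0<w[n]\le\zeta_1\cdots\zeta_{n-1}\,\eta_n .$$

The factors on the right are independent, with $E\eta_n^2=\frac34$ and $E\zeta_j^2=\frac34\cdot\frac{211}{225}$. This proves the inequality.

Finally, $3^{-n}\le w[n]\le\hat w[n]$. Since $\sum 0.81^{-n}E\hat w[n]^2<\infty$, almost surely $\hat w[n]\le0.9^n$ for large $n$. The lemma supplies the remaining assumptions, q.e.d.
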